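# The pre-training cost of weak to strong generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent concept model of Somerstep et al. (2025a), a pre-trained model prompted with a weak teacher's labels recovers the intended concept, however small the correlation $c>0$ between teacher and target. This result assumes exact Bayesian inference on prompts that pre-training almost never produces. We ask how far that assumption can be relaxed. With $K$ concepts, gold demonstrations work once the excess pre-training loss is slightly below $1/K$. With a weak teacher and excess loss $K^{-1-b}$, we prove that no procedure making $K^a$ calls to the model can guarantee an improvement on the rescaled teacher if
$$\sqrt a+c\sqrt b<\sqrt{1-c^2}.$$
The bound allows arbitrary adaptive prompts and unlimited weak labels. It is sharp: on the other side of the curve, a search and verification procedure has vanishing risk whenever the label noise is a sufficiently large constant. In particular, a guarantee for efficient refinement requires excess loss $K^{-1/c^2+o(1)}$. The curve coincides with the time–space trade-off for hashing-based near neighbor search.

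## 1 Introduction

Weak to strong generalization is the problem of aligning a capable model using supervision from a less capable one (Burns et al., 2023). Somerstep et al. (2025a) explain how it can succeed. The strong model is a mixture of latent concepts, one of which is the target. Weak labels placed in its prompt point to that concept, and the model then supplies labels free of the teacher's errors. In their analysis, a weaker teacher only requires a longer prompt.

That analysis assumes that the strong model computes the exact posterior on every prompt. Pre-training, however, controls its error only on average over the pre-training distribution. A weak prompt long enough to identify the target is very unlikely under this distribution. One might hope to avoid the difficulty by designing better prompts, iterating the refinement, or letting the model write its own demonstrations. We determine the limit of all such methods. Our contributions are:

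1. We prove a lower bound that relates the pre-training loss, the quality of the teacher and the number of calls to the strong model. It applies to every procedure with sampling access, in the original orthonormal regression model.
2. We construct a single model with polynomially small excess loss on which, for a typical target, gold demonstrations work but a weak teacher needs nearly $K^{1-c^2}$ calls.
3. We give a refinement procedure that attains the whole trade-off curve when the label noise is large. For every noise level, we also give a pre-training guarantee under which the original refinement method works.

### 1.1 Closely related work

The negative result of Somerstep et al. (2025a) concerns one family of fine-tuning estimators. Somerstep et al. (2025b) show that weak training and particular refinement schemes have irreducible error, while an idealized deconvolution procedure is consistent. They call for practical methods that close this gap. Our lower bound covers every adaptive use of the source. It applies even when the teacher identifies the target uniquely and an exact source would be consistent.

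Wies et al. (2023) allow an imperfect source, but assume that it is accurate on every prefix. Zhang et al. (2023) transfer an average pre-training guarantee to prompts under a coverage assumption. Our result shows how much coverage the best prompts obtainable from a weak teacher can have.

The curve in the abstract is known in near neighbor search, with space $K^{1+b}$ and query time $K^a$ (Andoni et al., 2017; Christiani, 2017). Andoni et al. prove it optimal for a class of hashing data structures, using hypercontractivity and the robust expansion of Panigrahy et al. (2010). The hypercontractive step in our Lemma A.2 is their idea. What we add is the construction of an accurate sequence predictor that enforces the bound against all adaptive learners, and a matching procedure that tolerates arbitrary errors of the predictor. Appendix B discusses further work.

## 2 The transfer learning model with an imperfect source

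### 2.1 Set up

Fix $c\in(0,1)$ and $\sigma>0$, and write $s=\sqrt{1-c^2}$. Inputs are uniform on $[-\sqrt3,\sqrt3]^d$. This is the design of Somerstep et al. (2025a), rescaled so that $\mathbb E xx^\top=I$. For $\theta\in\mathbb R^d$, let $P_\theta^m$ be the law of $m$ independent examples $(x,\theta^\top x+\sigma z)$ with $z\sim\mathcal N(0,1)$.

**Concepts and teacher:** An *instance* consists of unit vectors $\beta_1,\dots,\beta_K$, a target index $k^*$, and a unit vector $w$ describing the biased weak teacher.

**Assumption 2.1.** For all $j\ne k$ we have $|\beta_j^\top\beta_k|\le\zeta$, and for all $k$ we have $|w^\top\beta_k-c\,\mathbf 1\{k=k^*\}|\le\zeta$.

The original model has $\zeta=0$. Allowing $\zeta=o(1)$ also covers many more concepts than dimensions.

**Source model:** Pre-training documents have $M$ examples and law $P^M$, where $P^m=\frac1K\sum_kP_{\beta_k}^m$. A *prompt* $S$ is any list of fewer than $M$ examples. Let $\pi(S)$ be the posterior over concepts. The Bayes predictor is
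$$P(\cdot\mid S,x)=\sum_k\pi_k(S)\,\mathcal N(\beta_k^\top x,\sigma^2).$$
A *source* is any conditional distribution $\hat P(\cdot\mid S,x)$. Its *excess loss* is
$$\varepsilon(\hat P)=\sum_{m<M}\mathbb E_{S\sim P^m,\,x}\ \mathrm{KL}\big(P(\cdot\mid S,x)\,\|\,\hat P(\cdot\mid S,x)\big).$$
This is its excess cross-entropy per document. The original analysis takes $\hat P=P$.

**Learner:** The learner knows $K,c,\sigma$ and $w$, so it effectively has unlimited weak labels. It receives a random test input $x$ and makes at most $N$ adaptive *calls*. In each call it chooses a prompt and an input, and receives one sample from the source. It then outputs $\hat y$, with risk
$$\mathcal R=\mathbb E(\hat y-\beta_{k^*}^\top x)^2 .$$
This includes every procedure that draws refined labels and fits a model to them. Without any call, the rescaled teacher $\hat y=c\,w^\top x$ has risk $s^2+O(\zeta)$.

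All limits are as $K\to\infty$, with $c,\sigma$ fixed and $\zeta\to0$. The context window satisfies $M/\log K\to\infty$ and $M=K^{o(1)}$.

## 3 Difficulty of weak to strong generalization

### 3.1 Limitations of all refinement procedures

**Theorem 3.1.** *Let $a,b>0$ satisfy $\sqrt a+c\sqrt b<s$. For every $\sigma>0$ and every learner making at most $K^a$ calls, the following hold for large $K$.*

1. *There are an instance with $\zeta=0$ and a source with $\varepsilon(\hat P)\le K^{-1-b}$ on which $\mathcal R\ge s^2-o(1)$.*
2. *There are orthonormal concepts, a teacher for each of them with $\zeta=0$, and a single source with $\varepsilon(\hat P)\le K^{-b}$, such that the risk averaged over the $K$ targets is at least $s^2-o(1)$.*

*Both statements also hold with $\zeta=o(1)$ in any dimension with $d/\log K\to\infty$.*

The learner therefore cannot produce even one label that is appreciably better than the rescaled teacher's. As $b\to0$, the number of calls required approaches $K^{1-c^2}$. In that regime the teacher saves only a fraction $c^2$ of the $\log K$ nats needed to name the target.

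**Example 3.2.** Take $c=1/2$. Gold demonstrations work with one prompt at excess loss $K^{-1.01}$, by Theorem 4.1 below. At the much smaller loss $K^{-2}$, the weak teacher can still require more than $K^{0.13}$ calls. A guarantee with $K^{o(1)}$ calls requires loss $K^{-4+o(1)}$.

The sources in Theorem 3.1 depend on the teachers. When the teacher's error exceeds the label noise, a polynomial lower bound holds without this dependence.

**Proposition 3.3.** *Let $\sigma<s$ and $d/\log K\to\infty$. Draw the concepts independently and uniformly from $\{\pm d^{-1/2}\}^d$. Draw a uniform target, and form $w$ by flipping each of its signs independently with probability $(1-c)/2$. There are $\gamma=\gamma(c,\sigma)>0$ and a source depending only on the concepts such that $\varepsilon(\hat P)\le K^{-\gamma}$ with probability $1-o(1)$, and every learner making at most $K^\gamma$ calls has expected risk at least $s^2-o(1)$.*

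On long prompts, this source essentially discards concepts whose residuals are too large to be noise, and applies Bayes' rule to the rest.

### 3.2 Geometric intuition for the trade-off

The following heuristic explains the curve. For large $\sigma$, about $2\sigma^2\log K$ gold examples identify a concept. At this length, the divergence between prompts generated by $\theta$ and $\theta'$ is $\|\theta-\theta'\|^2\log K$. Three conditions then govern refinement.

- Excess loss $K^{-1-b}$ forces the source to be accurate on prompts generated within distance $\sqrt b$ of $\beta_{k^*}$.
- Among $K^a$ prompts generated by a multiple of $w$, some resemble those of any given $\theta$ within distance $\sqrt a$.
- A prompt generated by $\theta$ selects the target only if $\theta^\top\beta_{k^*}\ge1$.

Write $w=c\beta_{k^*}+se$. The best compromise is $\theta=\beta_{k^*}+\sqrt b\,e$, whose distance from the line through $w$ is $s-c\sqrt b$ when this is positive.

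## 4 Weak to strong generalization with verified refinement

The guarantees in this section are uniform over dimensions, instances and sources.

### 4.1 Refinement with one prompt

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Suppose that $\varepsilon(\hat P)\le K^{-1-b}$ and that one of the following holds:*

1. *(Gold labels) $\theta=\beta_{k^*}$ and $b>0$.*
2. *(Weak labels) $\theta=w$ and $b>(1+C/\sigma)^2\cdot2(1-c)/c^2$.*
3. *(Rescaled weak labels) $\theta=w/c$ and $b>(1+C/(c\sigma))^2\cdot s^2/c^2$.*

*Then, for a suitable $m=O(\log K)$, a prompt $S\sim P_\theta^m$ satisfies*
$$\mathbb E_x\,\mathrm{TV}\big(\hat P(\cdot\mid S,x),\mathcal N(\beta_{k^*}^\top x,\sigma^2)\big)\le2e^{-\sqrt{\log K}}$$
*with probability $1-o(1)$. In case 1, the bound $\varepsilon(\hat P)\le K^{-b}$ suffices if the target is uniformly random.*

Case 2 is the refinement method of Somerstep et al. (2025a). Case 1 shows that the sources of Section 3 respond correctly to gold demonstrations, so their failure is caused by the weakness of the teacher.

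Let $b^*$ be the infimum of the $b>0$ for which $K^{o(1)}$ calls guarantee vanishing risk. A clipped average of $\lceil\log^2K\rceil$ answers to the prompt above has vanishing risk (see the last step of Appendix A.2). Theorems 3.1 and 4.1 therefore give
$$\frac{1-c^2}{c^2}\le b^*\le\frac{1-c^2}{c^2}\,\min\Big\{\frac2{1+c}\Big(1+\frac C\sigma\Big)^2,\ \Big(1+\frac C{c\sigma}\Big)^2\Big\}.\tag{1}$$

### 4.2 Refinement with search and verification

For smaller $b$, the learner must try many prompts and recognize a good one. Comparing the answers with the teacher is insufficient, since on an unlikely prompt the source may simply imitate the teacher. We therefore use each candidate to write a second prompt, with bounded signal and fresh noise. We prove that the source is accurate on such a prompt with high probability, whatever it did on the first.

**Algorithm 1 (Verified refinement).** The parameters are $m,\lambda,N_0,\chi,\upsilon$, and $n=\lceil\log^2K\rceil$.

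1. Draw $S_1,\dots,S_{N_0}$ independently from $P^m_{\lambda w}$.
2. For each $S_i$, run $n$ independent trials of the following form.
   - Draw $m$ fresh inputs, forming the rows of $X$. Let $G_j$ be the average of $n$ answers to $S_i$ at the $j$-th input. If $\|G\|^2>(1+\chi)m$, reset $G=0$.
   - Form the prompt $S'=(X,G+\sigma z)$ with fresh $z\sim\mathcal N(0,I_m)$.
   - Obtain one answer $y_j$ to $S'$ at each of $n$ fresh inputs $x_j$. *Accept* $S'$ if $\frac1n\sum_jy_j\,w^\top x_j\ge c(1-\upsilon)$.
3. Take any $i$ with at least $n/2$ accepted prompts, and select one of these uniformly. If there is no such $i$, select the empty prompt.
4. Output the average of $n$ answers to the selected prompt at $x$, clipped to $[-1/\upsilon,1/\upsilon]$.

Steps 1–3 do not use $x$, so the selected prompt can be reused to label a training set.

**Theorem 4.2.** *Let $a,b>0$ satisfy $\sqrt a+c\sqrt b>s$. There is $\sigma_0=\sigma_0(a,b,c)$ such that the following holds for every $\sigma\ge\sigma_0$ and $\upsilon\in(0,1/2)$. With suitable parameters and for large $K$, Algorithm 1 makes at most $K^a$ calls, and $\mathcal R\le36\upsilon^2+o(1)$ for every source with $\varepsilon(\hat P)\le K^{-1-b}$.*

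Letting $\upsilon\to0$ slowly gives vanishing risk. Hence the optimal exponent of the number of calls is at least
$$\big(\sqrt{1-c^2}-c\sqrt b\big)_+^2$$
for every $\sigma$, and converges to this value as $\sigma\to\infty$. Across the curve, the minimax risk drops from that of the rescaled teacher to zero.

## 5 Summary and discussion

When the source is exactly Bayesian, a weak teacher costs only additional demonstrations. When only its pre-training loss is controlled, the accuracy needed for efficient refinement changes from about $1/K$ to $(1/K)^{1/c^2}$ or smaller. Additional calls can compensate for a larger loss, but only along the curve above.

Our lower bounds are worst-case statements about sources accessed by sampling. They do not assert that trained transformers behave like our constructions. They show that a stronger guarantee must use some property beyond the pre-training loss, or some stronger form of access. We have treated a uniform prior and a biased teacher. For a fixed noise level we have not determined the exact curve, although (1) determines $b^*$ up to a factor depending only on $\sigma$.

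## References

- A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time–space trade-offs for approximate near neighbors. SODA, 2017.
- R. Awano, T. Suzuki. The mechanism of weak-to-strong generalization: feature elicitation from latent knowledge. arXiv:2605.12908, 2026.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. Annales de l'Institut Fourier, 1970.
- C. Burns et al. Weak-to-strong generalization: eliciting strong capabilities with weak supervision. arXiv:2312.09390, 2023.
- M. Charikar, C. Pabbaraju, K. Shiragur. Quantifying the gain in weak-to-strong generalization. NeurIPS, 2024.
- T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. SODA, 2017.
- H. Lang, D. Sontag, A. Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. NeurIPS, 2024.
- R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS, 2010.
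- A. Ray, J. Neeman, S. Sanghavi, S. Shakkottai. The search problem in mixture models. arXiv:1610.00843, 2016.
- S. Somerstep, F. Maia Polo, M. Banerjee, Y. Ritov, M. Yurochkin, Y. Sun. A transfer learning framework for weak to strong generalization. ICLR, 2025a. arXiv:2405.16236.
- S. Somerstep, Y. Ritov, M. Yurochkin, S. Maity, Y. Sun. Limitations of refinement methods for weak to strong generalization. COLM, 2025b. arXiv:2508.17018.
- M. Talagrand. A new look at independence. Annals of Probability, 1996.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- N. Wies, Y. Levine, A. Shashua. The learnability of in-context learning. arXiv:2303.07895, 2023.
- S. M. Xie, A. Raghunathan, P. Liang, T. Ma. An explanation of in-context learning as implicit Bayesian inference. ICLR, 2022.
- W. Yao et al. On the blessing of pre-training in weak-to-strong generalization. arXiv:2605.05710, 2026.
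- Y. Zhang, F. Zhang, Z. Yang, Z. Wang. What and how does in-context learning learn? Bayesian model averaging, parameterization, and generalization. arXiv:2305.19420, 2023.

## A Proofs

Throughout, $L=\log K$. A prompt of length $m$ is written $S=(X,y)$, with $X\in\mathbb R^{m\times d}$ and $y\in\mathbb R^m$.

### A.1 Lower bound results

Let $\mu$ be uniform on $\{\pm d^{-1/2}\}^d$. In a *random pair* $(\beta,w)$, we draw $\beta\sim\mu$ and form $w$ by flipping each sign independently with probability $(1-c)/2$. Put $Tf(w)=\mathbb E[f(\beta)\mid w]$. The hypercontractive inequality (Bonami, 1970) states that, with norms taken under $\mu$,
$$\|Tf\|_{1+r}\le\|f\|_{1+c^2r}\qquad(r>0).\tag{2}$$

Let $\delta=K^{-b'}$ for a constant $b'>0$ chosen later, and put
$$\nu=\frac{2\log(eK/\delta)}{K-1}=O(L/K).$$
For a prompt $S$, let $h_S(\beta)\propto\exp(-\|y-X\beta\|^2/2\sigma^2)$ be the likelihood, normalized so that $\mathbb E_\mu h_S=1$. By continuity and monotonicity, there is a unique $\tau_S>0$ such that
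$$f_S=\min(1,h_S/\tau_S)\quad\text{satisfies}\quad\mathbb E_\mu f_S=\nu.$$
These objects depend only on $S$, and we usually omit the subscript. The value $f(\beta)$ will bound the weight that our source gives to the concept $\beta$.

**Definition A.1.** An *$\eta$-gate* is a function $g(S,\beta,w)\in\{0,1\}$ with the following properties, for a random pair $(\beta,w)$.

- **(G1)** For each $m<M$, if $S\sim P_\beta^m$ given $(\beta,w)$, then $\Pr(g=0)\le2\delta$.
- **(G2)** For every fixed $S$ and every value of $w$, $\mathbb E[f_S(\beta)g(S,\beta,w)\mid w]\le\eta$.

Thus a concept's own prompts nearly always open the gate. A prompt chosen from $w$ alone rarely both opens the gate and favors the concept.

**Lemma A.2.** *For fixed $r>0$ and $\vartheta=s^2/(1+c^2r)$, there is an $\eta$-gate with $\eta=O(L\,\delta^{-1/r}\nu^\vartheta)$.*

*Proof.* Fix $S$. Let $\tau_j=2^j\tau$, $A_0=\{h\le\tau\}$, and $A_j=\{\tau_{j-1}<h\le\tau_j\}$ for $j\ge1$. Ignore empty levels. Put $f_j=h\mathbf 1_{A_j}/\tau_j$ and $\nu_j=\mathbb E_\mu f_j$. On $A_j$ we have $f_j\le f\le2f_j$. Consequently,
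$$0\le f_j\le1,\qquad\sum_j\nu_j\le\nu,\qquad\sum_j\tau_j\nu_j=1.$$
For $\beta\in A_j$, set $g=1$ exactly when
$$\tau_j\ge\delta/\nu\qquad\text{and}\qquad Tf_j(w)\le\eta_j:=\delta^{-1/r}\nu_j^\vartheta .$$

For (G2), the definition gives
$$\mathbb E[fg\mid w]\le2\sum_{j:\,\tau_j\ge\delta/\nu}\eta_j\le2\delta^{-1/r}\sum_{j:\,\tau_j\ge\delta/\nu}\min(\nu,1/\tau_j)^\vartheta .$$
At most $1+\log_2(1/\delta)$ of these levels have $\tau_j<1/\nu$. The others contribute at most $\nu^\vartheta/(1-2^{-\vartheta})$ to the last sum. This proves (G2).

For (G1), condition on $S$. The pair $(\beta,w)$ then has density $h(\beta)$ relative to the law of a random pair, so $\Pr(\beta\in A_j\mid S)=\tau_j\nu_j$. The first condition therefore fails with probability at most $(\delta/\nu)\sum_j\nu_j\le\delta$. For the second, (2) and $f_j\le1$ give
$$\begin{aligned}\Pr\big(\beta\in A_j,\ Tf_j(w)>\eta_j\mid S\big)&=\tau_j\,\mathbb E_\mu\big[Tf_j\,\mathbf 1\{Tf_j>\eta_j\}\big]\\&\le\tau_j\eta_j^{-r}\|Tf_j\|_{1+r}^{1+r}\\&\le\tau_j\eta_j^{-r}\nu_j^{(1+r)/(1+c^2r)}=\delta\tau_j\nu_j .\end{aligned}$$
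The last equality uses $(1+r)/(1+c^2r)=1+r\vartheta$. These bounds sum to $\delta$. ∎

**The gated source.** Draw independent random pairs $(\beta_k,w_k)$ for $k\le K$. Fix an $\eta$-gate and a nonempty set $\mathcal K\subseteq\{1,\dots,K-1\}$. On a prompt $S$, put $g_k=g(S,\beta_k,w_k)$ for $k\in\mathcal K$, and $g_k=1$ otherwise. Let
$$Z=\sum_kh(\beta_k),\qquad Z'=\sum_kg_kh(\beta_k).$$
The source gives index $k$ the probability $g_kh(\beta_k)/\max(Z',\tau)$, and adds any remaining probability to index $K$. Call this distribution $\hat\pi(S)$. It answers by drawing $k\sim\hat\pi(S)$ and then sampling from $\mathcal N(\beta_k^\top x,\sigma^2)$.

**Lemma A.3.** *The following hold, with expectations taken also over the pairs.*

1. *For each $m<M$, $\ \mathbb E\,\mathbb E_{S\sim P^m}\mathrm{TV}(\pi(S),\hat\pi(S))\le3\delta|\mathcal K|/K$.*
2. *Let $k^*\in\mathcal K$, and let a learner with teacher $w_{k^*}$ make at most $N$ calls. For every event $F$ determined by the pairs,*
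$$\mathbb E\big[(\hat y-\beta_{k^*}^\top x)^2\mathbf 1_F\big]\ge s^2-16\sqrt{N\eta+\Pr(F^c)}.$$

*Proof.* For part 1, recall that $\pi_k=h(\beta_k)/Z$. If $Z\ge\tau$, then $\hat\pi_k\ge\pi_k$ whenever $g_k=1$. Hence
$$\mathrm{TV}(\pi,\hat\pi)\le\mathbf 1\{Z<\tau\}+\sum_k\pi_k(1-g_k).$$
Let $k_0$ be the uniform index that generated $S$. Its law given $S$ and the pairs is $\pi$. The sum therefore has expectation $\Pr(g_{k_0}=0)\le2\delta|\mathcal K|/K$, by (G1).

Given $k_0$ and $S$, the other concepts are independent draws from $\mu$. The event $Z<\tau$ implies $\sum_{k\ne k_0}f(\beta_k)<1$. Since $e^{-u}\le1-u/2$ on $[0,1]$, Markov's inequality gives
$$\Pr(Z<\tau)\le e\,(1-\nu/2)^{K-1}\le\delta/K.$$
This proves part 1.

For part 2, consider a second run of the learner in which $g_{k^*}$ is replaced by $0$. The source in this run does not use $\beta_{k^*}$. Let $\mathcal F$ be generated by the second run, $x$, $w_{k^*}$ and the other pairs. The law of $\beta_{k^*}$ given $\mathcal F$ is then its law given $w_{k^*}$.

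Replacing $g_{k^*}$ by $0$ cannot decrease the probability of any other index. On a prompt $S$, the two sources therefore differ in total variation by at most
$$\hat\pi_{k^*}(S)\le f_S(\beta_{k^*})\,g(S,\beta_{k^*},w_{k^*}).$$
Couple the runs call by call, using the same randomness for the learner. The prompts of the second run are $\mathcal F$-measurable. By (G2), the runs first differ at any given call with probability at most $\eta$. Let $E$ be the event that they agree and $F$ occurs. Then $\Pr(E^c)\le N\eta+\Pr(F^c)$.

Put $V=(\beta_{k^*}-cw_{k^*})^\top x$. Given $\mathcal F$, this is a sum of $d$ independent centered terms, each with variance at most $3/d$ and square at most $12/d$. Thus
$$\mathbb E[V^2\mid\mathcal F]=s^2\|x\|^2/d\le3,\qquad\mathbb E[V^4\mid\mathcal F]\le27+36/d<64.$$
On $E$, the learner's error is $v-V$ for an $\mathcal F$-measurable $v$. Let $q=\Pr(E^c\mid\mathcal F)$. If $q\le1/2$, minimizing over $v$ and applying Cauchy–Schwarz twice gives
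$$\begin{aligned}\mathbb E[(v-V)^2\mathbf 1_E\mid\mathcal F]&\ge\mathbb E[V^2\mathbf 1_E\mid\mathcal F]-\frac{\mathbb E[V\mathbf 1_{E^c}\mid\mathcal F]^2}{1-q}\\&\ge\mathbb E[V^2\mid\mathcal F]-2\,\mathbb E[V^2\mathbf 1_{E^c}\mid\mathcal F]\\&\ge\mathbb E[V^2\mid\mathcal F]-16\sqrt q .\end{aligned}$$
If $q>1/2$, the last expression is negative, so the resulting bound still holds. Take expectations and apply Jensen's inequality. ∎

**Proof of Theorem 3.1.** Choose $b'>b$ with $\sqrt a+c\sqrt{b'}<s$. Apply Lemma A.2 with
$$r=\frac{\sqrt{b'}}{c\,(s-c\sqrt{b'})}.$$
Then $\vartheta=s(s-c\sqrt{b'})$ and $\vartheta-b'/r=(s-c\sqrt{b'})^2>a$. Hence $K^a\eta\to0$. Use the gated source with $\mathcal K=\{1\}$ for part 1, and with $\mathcal K=\{1,\dots,K-1\}$ for part 2.

We first record a bound on the loss. Let $\beta_k'$ be unit vectors with $\max_k\|\beta_k'-\beta_k\|\le\Delta$, and let $\pi'$ be any weights. Couple $\pi'$ and $\hat\pi$ maximally and use the joint convexity of KL. This gives
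$$\mathbb E_x\mathrm{KL}\Big(\sum_k\pi_k'\,\mathcal N(\beta_k'^\top x,\sigma^2)\,\Big\|\,\hat P(\cdot\mid S,x)\Big)\le\frac{\Delta^2+4\,\mathrm{TV}(\pi',\hat\pi)}{2\sigma^2}.\tag{3}$$

*Nearly orthogonal concepts.* Let $F$ be the event that
$$\sum_{m<M}\mathbb E_{S\sim P^m}\mathrm{TV}(\pi,\hat\pi)\le\tfrac14\sigma^2|\mathcal K|K^{-1-b}\tag{4}$$
and that Assumption 2.1 holds for every target with $\zeta=4\sqrt{L/d}$. Since $M\delta=o(K^{-b})$, Lemma A.3(1) and Markov's inequality show that (4) has probability $1-o(1)$. Hoeffding's inequality and a union bound give the same for Assumption 2.1.

On $F$, (3) with $\Delta=0$ gives $\varepsilon(\hat P)\le\frac12|\mathcal K|K^{-1-b}$. Average Lemma A.3(2) over $k^*\in\mathcal K$. Some realization of the pairs in $F$ must then have average risk at least $s^2-o(1)$. This proves both parts with $\zeta=o(1)$.

*Exactly orthonormal concepts.* We keep the source and the teachers, and perturb the true concepts. Let $B,W\in\mathbb R^{d\times K}$ have columns $\beta_k,w_k$, and put $\Gamma=W^\top W$. For fixed $K$ and $d\to\infty$, we have $\Gamma\to I$, $B^\top B\to I$ and $W^\top B\to cI$ in probability. Set $R=B-W\Gamma^{-1}W^\top B$, so that $W^\top R=0$ and $R^\top R\to s^2I$. With probability tending to one we may define
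$$B'=cW\Gamma^{-1}+R(R^\top R)^{-1/2}(I-c^2\Gamma^{-1})^{1/2}.$$
Then $B'^\top B'=I$ and $W^\top B'=cI$ exactly, and $\|B'-B\|_{\rm op}\to0$ in probability. Choose $d$ so large that $\|B'-B\|_{\rm op}\le\Delta:=K^{-2-b}$ with probability $1-o(1)$, and include this event in $F$.

Let $P'$ and $\pi'$ be the pre-training law and posterior for $B'$. By Pinsker's inequality, the joint laws of the prompt and its generating index under $B$ and $B'$ are within total variation $\sqrt M\Delta/(2\sigma)$. Apply the triangle inequality along the joint laws $P'\otimes\pi'$, $P\otimes\pi$, $P\otimes\hat\pi$, $P'\otimes\hat\pi$. At each prompt length this gives
$$\mathbb E_{P'}\mathrm{TV}(\pi',\hat\pi)\le\mathbb E_P\mathrm{TV}(\pi,\hat\pi)+\sqrt M\Delta/\sigma .$$
By (3) and (4), the same source has excess loss at most $|\mathcal K|K^{-1-b}$ relative to $B'$, for large $K$. The learner's observations are unchanged. The square root of its average risk therefore changes by at most $\Delta$. ∎

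**Proof of Proposition 3.3.** It suffices to construct a gate that ignores $w$, for which the probability in (G1) and the expectation in (G2) are both $K^{-\Omega(1)}$. We can then take $b'$ small enough for (G1), and $\gamma<b'$ small enough that $K^\gamma\eta\to0$. The claim follows from Lemma A.3 with $\mathcal K=\{1,\dots,K-1\}$, inequality (3) and Markov's inequality.

Let $m_0=\lfloor\gamma_0L\rfloor$ for a small constant $\gamma_0>0$.

*Prompts of length at most $m_0$.* Set $g=\mathbf 1\{f(\beta)\le K^{-1/4}\}$. The expectation in (G2) is then at most $K^{-1/4}$. By Jensen's inequality,
$$\max_\beta h(\beta)\le\exp\big(\mathbb E_\mu\|y-X\beta\|^2/2\sigma^2\big)\le\exp\big((\|y\|^2+3m_0)/2\sigma^2\big).$$
Under $P_\beta^m$ the labels are independent and sub-Gaussian. Thus $\|y\|^2\le C_\sigma m_0$ except with probability $e^{-m_0}$, where $C_\sigma$ depends only on $\sigma$. For small $\gamma_0$ this implies $\max h\le\sqrt K$, and then
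$$\Pr(g=0\mid S)\le\sqrt K\,\mu(f>K^{-1/4})\le K^{3/4}\nu=K^{-1/4+o(1)}.$$

*Longer prompts.* Now let $(X,y)$ denote only the first $m_0$ examples. Fix $\sigma<\sigma_1<\sigma_2<s$, and set $g=1$ exactly when
$$\|X\|_{\rm op}^2\le2d,\qquad s^2\|X\|_F^2\ge\sigma_2^2m_0d,\qquad\|y-X\beta\|\le\sigma_1\sqrt{m_0}.$$
Under $P_\beta^m$, each condition fails with probability $e^{-\Omega(m_0)}$. For the first, use $m_0=o(d)$ and the bound $\|X\|_{\rm op}\le\sqrt d+O(\sqrt{m_0})$, which holds with probability at least $1-2e^{-m_0}$ (Vershynin, 2018, Theorem 4.6.1). For the others, use Hoeffding's inequality and the chi-squared tail bound.

For (G2), fix $(X,y)$ satisfying the first two conditions, and condition on $w$. The function $\phi=\|y-X\beta\|$ is convex and $\sqrt2$-Lipschitz in the independent signs $\sqrt d\,\beta$. Talagrand's (1996) convex concentration inequality gives
$$\Pr(|\phi-\operatorname{med}\phi|\ge u)\le4e^{-u^2/32}.$$
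Also $\mathbb E[\phi^2\mid w]\ge s^2\|X\|_F^2/d\ge\sigma_2^2m_0$, so $\operatorname{med}\phi\ge\sigma_2\sqrt{m_0}-O(1)$. Hence $\mathbb E[fg\mid w]\le\Pr(g=1\mid w)\le e^{-\Omega(m_0)}$. ∎

### A.2 Refinement results

Assume that $k^*=1$. For a unit vector $v$, the variable $v^\top x$ is sub-Gaussian with an absolute constant, and its fourth moment is at most $3$. Bernstein's inequality and a union bound therefore give an absolute $C_0\ge1$ with the following property. For $m\ge L$ and any $K+1$ fixed vectors, with probability $1-o(1)$ all $v,v'$ among them satisfy
$$\big|(Xv)^\top(Xv')/m-v^\top v'\big|\le C_0\sqrt{L/m}\,\|v\|\|v'\|.\tag{5}$$

For a constant $\rho\in(0,1)$, put
$$m=\lceil2\sigma^2L/\rho^2\rceil,\qquad t=m/\sigma^2,\qquad\chi=C_0\rho/\sigma.$$
We always arrange that $\chi\le1/4$. Then $m\ge L$, $C_0\sqrt{L/m}\le\chi$ and $\rho^2t/2=L+O(1)$. All prompts below have length $m$, and we omit this superscript. Write
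$$u_k=X\beta_k,\qquad\xi_k=z^\top u_k/\sigma,\qquad\ell(u)=(y^\top u-\|u\|^2/2)/\sigma^2,$$
where $z$ is the noise vector of the prompt. Thus $\pi_k\propto e^{\ell(u_k)}$.

Let $\omega=e^{-\sqrt L}$. Call $S$ *faithful* if
$$\mathbb E_x\mathrm{TV}\big(P(\cdot\mid S,x),\hat P(\cdot\mid S,x)\big)\le\omega,$$
and *golden* if in addition $\pi_1(S)\ge1-\omega$. Let $\mathcal B$ be the set of unfaithful prompts. Pinsker's, Jensen's and Markov's inequalities give $P(\mathcal B)\le\varepsilon(\hat P)/\omega^2$. If $\varepsilon(\hat P)\le K^{-1-b}$, it follows that
$$P(\mathcal B)\le K^{-1-b+o(1)},\qquad P_{\beta_1}(\mathcal B)\le K\,P(\mathcal B)\le K^{-b+o(1)}.\tag{6}$$

**Lemma A.4.** *Let $D\ge1$ and $\kappa>\rho+4D\chi$ be constants. Suppose that $\|\theta\|\le D+o(1)$, $\theta^\top\beta_1\ge\kappa-o(1)$ and $\max_{k>1}\theta^\top\beta_k\le o(1)$. Then $P_\theta(\pi_1\ge1-\omega)\to1$.*

*Proof.* Condition on an $X$ satisfying (5) for $\theta$ and the concepts. For every $k$,
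$$\big|\ell(u_k)-\xi_k-t(\theta^\top\beta_k-\tfrac12)\big|\le t\chi(D+\tfrac12+o(1)),$$
and $\xi_k$ is a centered Gaussian with variance at most $t(1+\chi)$. By Markov's inequality, with probability at least $1-1/L$,
$$\sum_ke^{\rho\xi_k}\le LK\,e^{\rho^2t(1+\chi)/2}.$$
Since $\rho<1$, we have $\sum_ke^{\xi_k}\le(\sum_ke^{\rho\xi_k})^{1/\rho}$. Hence $\log\sum_ke^{\xi_k}\le t(\rho+\chi/2+o(1))$. Also $\xi_1\ge-t^{2/3}$ with probability $1-o(1)$. Combining these bounds gives
$$\log\sum_{k>1}e^{\ell(u_k)-\ell(u_1)}\le t\big(-\kappa+\rho+(2D+\tfrac32)\chi+o(1)\big)=-\Omega(L).\qquad∎$$

**Lemma A.5.** *Let $\Delta\ge0$ and $q>\Delta^2/\rho^2$ be constants, and suppose that $\|\theta-\theta'\|\le\Delta+o(1)$. Then $P_\theta(A)\le K^qP_{\theta'}(A)+o(1)$, uniformly over events $A$.*

*Proof.* Under $P_\theta$, the log likelihood ratio is $\sum_i\big(v_i^2/(2\sigma^2)+v_iz_i/\sigma\big)$, where $v_i=(\theta-\theta')^\top x_i$. Its mean is at most $(\Delta^2/\rho^2+o(1))L$, and its variance is $O(L)$. By Chebyshev's inequality, it exceeds $qL$ with probability $o(1)$. ∎

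Together with (6), these lemmas give the following.

**Corollary A.6.** *Suppose that $\theta$ satisfies the conditions of Lemma A.4, and that $\|\theta-\beta_1\|\le\Delta+o(1)$ for a constant $\Delta<\rho\sqrt b$. Then $S\sim P_\theta$ is golden with probability $1-o(1)$.*

**Proof of Theorem 4.1.** A golden prompt satisfies the claimed bound. In the three cases, take $(D,\kappa,\Delta^2)$ to be
$$(1,\,1,\,0),\qquad(1,\,c,\,2-2c),\qquad(1/c,\,1,\,s^2/c^2).$$
Let $C=4C_0$, and choose $\rho$ slightly below $\kappa/(1+CD/\sigma)$. Then $\rho+4D\chi<\kappa$, which also gives $\chi<1/4$. The hypothesis on $b$ ensures that $\Delta<\rho\sqrt b$. Corollary A.6 applies.

For gold labels and a uniformly random target, the prompt has law $P$. It is unfaithful with probability at most $K^{-b}/\omega^2=o(1)$, and Lemma A.4 applies to each target. ∎

The next lemma justifies the verification step.

**Lemma A.7.** *Suppose that $2(1-\rho+4\sqrt\chi)/\rho^2<b/2$. Let $X$ consist of $m$ fresh inputs. Let $G$ be any random vector, possibly depending on $X$, with $\|G\|^2\le(1+\chi)m$. If $z\sim\mathcal N(0,I_m)$ is independent of $(X,G)$, then $(X,G+\sigma z)$ is faithful with probability $1-o(1)$, uniformly in the choice of $G$.*

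*Proof.* Condition on $(X,G)$, with $X$ satisfying (5) for the concepts. For large $K$ and $j\ne k$,
$$\big|\|u_k\|^2/m-1\big|\le\chi,\qquad|u_j^\top u_k|\le2\chi m.$$
Let $J=\{k:G^\top u_k<-2\sqrt\chi\,m\}$. By Cauchy–Schwarz and $\chi\le1/4$,
$$4\chi|J|^2m^2\le\|G\|^2\Big\|\sum_{k\in J}u_k\Big\|^2\le m^2\big(2|J|+\tfrac52\chi|J|^2\big).$$
Hence $|J|\le2/\chi$.

The Gaussians $\xi_k$ satisfy $\mathbb E(\xi_j-\xi_k)^2\ge2t(1-3\chi)$. The Sudakov–Fernique inequality states that, of two centered Gaussian vectors, the one with larger mean squared increments has the larger expected maximum (Vershynin, 2018, Theorem 7.2.11). Comparison with independent Gaussians gives
$$\mathbb E\max_{k\notin J}\xi_k\ge(1-o(1))\sqrt{2Lt(1-3\chi)}\ge t(\rho-3\chi-o(1)).$$
The maximum is $\sqrt{2t}$-Lipschitz in $z$, so its variance is at most $2t$. With probability $1-o(1)$ we therefore have
$$\max_k\ell(u_k)\ge t\Big(\rho-3\chi-2\sqrt\chi-\frac{1+\chi}2-o(1)\Big).$$
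With probability $1-o(1)$ we also have
$$\ell(G)=\frac{\|G\|^2}{2\sigma^2}+\frac{z^\top G}\sigma\le t\Big(\frac{1+\chi}2+o(1)\Big).$$

On these events, the ratio at $y$ of the density of $\mathcal N(G,\sigma^2I)$ to the conditional density of $y$ given $X$ under $P$ is at most
$$K\exp\big(\ell(G)-\max_k\ell(u_k)\big)\le K\exp\big(t(1-\rho+4\sqrt\chi+o(1))\big)\le K^{1+b/2}.$$
Change measure on the event that this ratio is at most $K^{1+b/2}$, and integrate over $(X,G)$. The prompt lies in $\mathcal B$ with probability at most $K^{1+b/2}P(\mathcal B)+o(1)$, which is $o(1)$ by (6). ∎

**Proof of Theorem 4.2.**

*Parameters.* Choose $r\in[0,s/c]$ with $r<\sqrt b$ and $s-cr<\sqrt a$. Next choose $\rho<1$ so close to $1$ that
$$r<\rho\sqrt b,\qquad s-cr<\rho\sqrt a,\qquad2(1-\rho)/\rho^2<b/2.$$
Take $\sigma_0$ so large that, for $\sigma\ge\sigma_0$, we have $\rho+4\chi/c<1$ and the hypothesis of Lemma A.7 holds. Finally, fix $(s-cr)^2/\rho^2<q<a'<a$, and set $\lambda=c+sr$ and $N_0=\lceil K^{a'}\rceil$. The algorithm makes $N_0n^2(m+1)+n\le K^a$ calls for large $K$.

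*Some candidate is golden.* Let $e=(w-c\beta_1)/s$ and $\theta=\beta_1+re$. The vectors $\beta_1,e$ are orthonormal up to $o(1)$. Hence $\|\theta\|\le1/c+o(1)$, and Corollary A.6 applies with $(D,\kappa,\Delta)=(1/c,1,r)$. Thus $P_\theta(\text{golden})\to1$. Moreover,
$$\theta-\lambda w=(s-cr)(s\beta_1-ce),$$
which has norm $s-cr+o(1)$. Lemma A.5 gives $P_{\lambda w}(\text{golden})\ge\frac12K^{-q}$. Since $a'>q$, some $S_i$ is golden with probability $1-o(1)$.

*The test is accurate on faithful prompts.* If $S'$ is faithful, its $n$ test answers can be coupled to Bayes answers, with failure probability at most $n\omega=o(1)$. For Bayes answers, the test statistic has variance $O(1/n)$ and mean within $\zeta$ of $c\pi_1(S')$. A golden $S'$ is therefore accepted with probability $1-o(1)$. A faithful $S'$ with $\pi_1(S')<1-2\upsilon$ is accepted with probability $o(1)$.

*A golden candidate passes.* Consider one trial for a golden $S_i$. The $mn$ answers used to form $G$ can be coupled to gold labels, with failure probability at most $2mn\omega=o(1)$. Before any reset, gold labels give $G=u_1+\sigma z'/\sqrt n$ with $z'$ standard Gaussian. By the law of large numbers, a reset has probability $o(1)$. Without the reset, the KL divergence of the law of $S'$ from $P_{\beta_1}$ is at most $m/(2n)=o(1)$.

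By Corollary A.6 applied to $\beta_1$, the prompt $S'$ is thus golden, and is accepted, with probability $1-o(1)$. Applying this to the first golden candidate shows that an index qualifies in Step 3 with probability $1-o(1)$.

*The selected prompt is good.* Call a prompt *good* if it is faithful and $\pi_1\ge1-2\upsilon$. Condition on any candidate $S_i$. By Lemma A.7 and the analysis of the test, each trial accepts a prompt that is not good with probability at most $p=o(1)$, uniformly in $S_i$.

The trials are independent. By Hoeffding's inequality, the fraction of such trials is at most $p+L^{-1/4}$ for every $i$, except with probability $N_0e^{-2L^{3/2}}=o(1)$. On this event, a uniform choice among at least $n/2$ accepted prompts is good with probability at least $1-2(p+L^{-1/4})$.

*Risk.* The selected prompt is independent of $x$. If it is good, the final $n$ answers can be coupled to Bayes answers with failure probability $o(1)$. Their Bayes mean is $\bar\beta^\top x$, where $\bar\beta=\sum_k\pi_k\beta_k$ and $\|\bar\beta-\beta_1\|\le4\upsilon$. The average of the Bayes answers therefore has root mean squared error at most $4\upsilon+o(1)$.

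Clipping is a contraction. It moves $\beta_1^\top x$ by at most $\upsilon(\beta_1^\top x)^2$, which has root mean square at most $\sqrt3\,\upsilon$. The failure events contribute $o(1)$ to the risk, because the output is bounded and $\beta_1^\top x$ has bounded fourth moment. Hence
$$\mathcal R\le(4+\sqrt3)^2\upsilon^2+o(1)\le36\upsilon^2+o(1).\qquad∎$$

## B Related work

**Weak to strong generalization:** Charikar et al. (2024) and Lang et al. (2024) give conditions under which training on weak labels improves on the teacher. Yao et al. (2026) and Awano and Suzuki (2026) study how pre-trained features enable weak to strong generalization by gradient-based fine-tuning. These works use the strong model's representation or parameters. We assume only sampling access and a bound on its loss.

**In-context learning and mixtures:** The view of in-context learning as inference of a latent concept is due to Xie et al. (2022). Ray et al. (2016) recover one component of a mixture, including a mixture of regressions, from samples and a vector correlated with that component. Their side information plays the role of the weak teacher, and their samples come from the exact mixture.
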